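\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Op}{\mathcal{O}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sur}{sur}

\title{Convergence, Selection and Oscillation of Unbalanced\\ Optimal Transport Plans under Scheduled Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

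\begin{document}
\maketitle

\begin{abstract}
Unbalanced Optimal Transport (UOT) replaces the marginal constraints of Optimal Transport (OT) by divergence penalties with a weight $\alpha$. Choi, Choi and Kang proposed to raise $\alpha$ during adversarial training, and proved that the UOT plan converges to the OT plan as $\alpha\to\infty$. Their theorem presupposes a unique OT plan. In this paper, we study the limit without uniqueness. We prove that the whole set of UOT plans converges to the whole set of OT plans whenever the OT plans agree outside countably many rigid components. This condition is also necessary if convergence is to survive vanishing contamination of the data and changes of cost that preserve the OT plans. Next, for measures on finitely many nondegenerate sheets, we show that the limit solves an explicit secondary problem. Finally, for the quadratic cost, we construct bounded densities on planar arcs for which every member of an infinite-dimensional set of OT plans is the forced limit along some sequence of weights. Thus, for this cost, convergence holds for all compactly supported data only in dimension one.
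\end{abstract}

\section{Introduction}
Optimal Transport (OT) compares two distributions through their cheapest coupling \citep{villani}. When one distribution is a noise prior and the other is data, this coupling is itself a generative model. Unbalanced Optimal Transport (UOT) \citep{lms,chizat} softens the marginal constraints, and its semi-dual form gives the generative model UOTM \citep{uotm}. \citet{source} improved this model by increasing the weight $\alpha$ of the divergence terms during training. They support the method by their Theorem 4.1: for entropy functions that are finite and strictly convex on $(0,\infty)$, the optimal UOT plan converges weakly to the optimal OT plan as $\alpha\to\infty$.

The proof of that theorem shows that every cluster point of the UOT plans is an OT plan. This gives convergence when the OT plan is unique. However, uniqueness can fail when both distributions lie on lower-dimensional sets, which is the situation of an embedded low-dimensional prior and data on a manifold. In that case, the argument does not tell which OT plans can be reached, or whether there is a limit at all.

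We address these questions in three steps. (i) We introduce a decomposition of any OT problem into countably many \emph{rigid components} and a remainder. Uniqueness is needed only on the remainder, and this weaker condition exactly characterizes robust convergence. (ii) When there are many plans on the remainder, the divergence terms can break the tie. For measures on finitely many sheets, we identify the rule by which they do so. (iii) We use this rule to build data for which the tie is broken differently at infinitely many scales. Our results are the following:
\begin{itemize}[itemsep=0pt,leftmargin=*]
\item We give a necessary and sufficient condition for robust convergence of the set of UOT plans to the set of OT plans (Theorem \ref{thm:main}). It covers all continuous costs on compact spaces and all entropies that vanish only at $1$, and it contains the theorem of \citet{source}.
\item We prove a selection principle: on nondegenerate sheets, every limit minimizes an explicit resistance functional among OT plans (Theorem \ref{thm:select}).
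\item We show that, for the quadratic cost in every dimension $d\ge2$, there are fixed data for which no choice of UOT plans converges (Theorem \ref{thm:osc}). The data have bounded densities on $C^{1,1}$ hypersurfaces.
\end{itemize}

\paragraph{Notations}
Throughout, $\X,\Y$ are compact metric spaces with Borel probability measures $\mu,\nu$. A \emph{cost} is a continuous function $c:\X\times\Y\to[0,\infty)$. The \emph{quadratic cost} is $c(x,y)=\tau|x-y|^2$, for $\X,\Y\subset\R^d$ and $\tau>0$. The marginals of a finite positive measure $\pi$ on $\X\times\Y$ are $\pi_0,\pi_1$, and $\|\cdot\|$ is the total variation (TV) norm. We metrize weak convergence by $\mathsf d(\pi,\pi')=\sup\{\int F\dd(\pi-\pi'):|F|\le1,\ \mathrm{Lip}(F)\le1\}$, and write $\mathsf d_H$ for the induced Hausdorff distance. An \emph{entropy} is a convex lower semi-continuous function $\Psi:[0,\infty)\to[0,\infty]$ whose zero set is $\{1\}$.

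\section{Background and Related Works}
This section fixes the two transport problems and reviews the closest results.

\paragraph{Kantorovich OT}
The OT problem minimizes $\int c\dd\pi$ over the set $\Pi(\mu,\nu)$ of couplings. We denote its value by $C(\mu,\nu)$ and its set of minimizers by $\Op(c;\mu,\nu)$, or simply $\Op$. By duality, there are continuous \emph{potentials} $u,v$ such that
\begin{equation}\label{eq:gap}
G(x,y):=c(x,y)-u(x)-v(y)\ge0,\qquad \Op=\{\pi\in\Pi(\mu,\nu):G=0\ \ \pi\text{-a.e.}\}.
\end{equation}
If costs converge uniformly and marginals converge weakly, then cluster points of optimal plans are optimal, and so the values converge \citep[Theorems 5.10 and 5.20]{villani}.

\paragraph{Scheduled Divergence}
Let $D_{\Psi_1},D_{\Psi_2}$ be the Csisz\'ar divergences of two entropies (Appendix \ref{app}). The $\alpha$-scaled UOT problem is
\begin{equation}\label{eq:uot}
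\min_{\pi\ge0}\ \int c\dd\pi+\alpha D_{\Psi_1}(\pi_0|\mu)+\alpha D_{\Psi_2}(\pi_1|\nu).
\end{equation}
Its set of minimizers is $\Op_\alpha(c;\mu,\nu)$, or simply $\Op_\alpha$. The recovery of OT from strong penalties goes back to \citet{lms} and \citet{chizat}. In our notation, the argument of \citet{source} gives the one-sided statement $\sup_{\pi\in\Op_\alpha}\mathsf d(\pi,\Op)\to0$.

\paragraph{Stability of Optimal Plans}
For the quadratic cost, \citet{ford} proves sharp H\"older stability of plans when one marginal satisfies $\mu(B_r(x))\le Mr^{d-1+\theta}$ with $\theta>0$. This assumption forces uniqueness. Without uniqueness, the set of all couplings still depends continuously on the marginals \citep{ghossoub}. Approximately optimal plans can be chosen continuously in a parameter, but exactly optimal plans cannot in general \citep{bogachev}. For the distance cost, \citet{gwozdz-ray} computes the limit of the optimal sets along a particular perturbation. On finite spaces, the optimal set is Lipschitz in the marginals by linear programming \citep{mangasarian}. Theorem \ref{thm:main} determines how far continuity extends beyond finite spaces under TV perturbations.

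\paragraph{Selection by Regularization}
The parallel questions for entropic OT have been studied recently. Selection theorems are proved by \citet{nutz} and \citet{nenna}, and \citet{gwozdz-ent} gives an example of non-convergence. There the penalty acts on the plan. In Eq.~\ref{eq:uot} it sees only the marginals, so it takes the same value on all OT plans, and selection must arise by a different mechanism. We are not aware of earlier selection or non-convergence results for Eq.~\ref{eq:uot}.

\section{Characterizing the Convergence of UOT Plans}
In this section, we define the rigid components of an OT problem (Sec \ref{sec:rigid}). We then state the convergence theorem and its consequences (Sec \ref{sec:conv}).

\subsection{A Rigidity Framework}\label{sec:rigid}
Let $\Z=\X\sqcup\Y$ be the disjoint union, with the measure $\m=\mu+\nu$. Let $\Gamma\subset\X\times\Y$ be the closure of the union of the supports of all plans in $\Op$. A \emph{cut} is a Borel set $C\subset\Z$ such that $x\in C$ and $(x,y)\in\Gamma$ imply $y\in C$. Its \emph{surplus} is
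\begin{equation}\label{eq:sur}
\sur(C):=\nu(C\cap\Y)-\mu(C\cap\X)=\int|\one_C(x)-\one_C(y)|\dd\pi\qquad\text{for every }\pi\in\Op.
\end{equation}
The surplus is the slack in Hall's marriage condition. A perturbation of the marginals that exceeds it can force mass to leave $\Gamma$.

\begin{definition}
A Borel set $S\subset\Z$ with $\m(S)>0$ is \emph{rigid} if
\[
\omega_S(\delta):=\sup_{C\text{ cut},\ \sur(C)\le\delta}\min\{\m(S\cap C),\m(S\setminus C)\}\longrightarrow0\quad\text{as }\delta\to0.
\]
\end{definition}

This is a transport version of strong ergodicity \citep{connes,schmidt}. Decompositions of plans by preorders were used earlier by \citet{bianchini} to study uniqueness. Up to null sets, there are at most countably many maximal rigid sets $\Z_1,\Z_2,\dots$, and they are disjoint (Lemma \ref{lem:comp}). We call them the \emph{rigid components}. Let $\Z_0$ be the complement of their union, and put $\X_k=\Z_k\cap\X$ and $\Y_k=\Z_k\cap\Y$. Our replacement for uniqueness is
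\begin{equation}\tag{R}\label{eq:R}
\text{all plans in $\Op$ have the same restriction to }\X_0\times\Y.
\end{equation}

\subsection{Convergence without Uniqueness}\label{sec:conv}
Call $(c',(\mu_n,\nu_n,\alpha_n)_n)$ an \emph{admissible approximation} if $c'$ is a cost with $\Op(c';\mu,\nu)=\Op$, the probability measures $\mu_n,\nu_n$ converge to $\mu,\nu$ in TV, and $\alpha_n\to\infty$. The setting of \citet{source} is $c'=c$, $\mu_n=\mu$, $\nu_n=\nu$. The general case allows a vanishing fraction of arbitrary outliers. (All proofs are in Appendix \ref{app}.)

\begin{theorem}\label{thm:main}
For any cost $c$, marginals $\mu,\nu$ and entropies $\Psi_1,\Psi_2$, the following are equivalent.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Condition \eqref{eq:R} holds.
\item For every admissible approximation, $\mathsf d_H\big(\Op_{\alpha_n}(c';\mu_n,\nu_n),\Op\big)\to0$.
\item For every admissible approximation, some sequence $\pi^n\in\Op_{\alpha_n}(c';\mu_n,\nu_n)$ converges weakly.
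\end{enumerate}
If \eqref{eq:R} fails, then (c) fails for costs $c'$ arbitrarily close to $c$ in the uniform norm.
\end{theorem}

In particular, \textbf{under \eqref{eq:R}, every OT plan is the limit of a whole family $\pi^\alpha\in\Op_\alpha$.} The entropies need not be finite or strictly convex. For instance, the softplus used in the experiments of \citet{source} corresponds to $\Psi(r)=r\log r+(2-r)\log(2-r)$ on $[0,2]$, which is infinite for $r>2$. The next result lists cases in which \eqref{eq:R} is easy to verify.

\begin{corollary}\label{cor}
Condition \eqref{eq:R} holds, and hence $\mathsf d_H(\Op_\alpha,\Op)\to0$, in each of the following cases.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The OT plan is unique.
\item One of $\mu,\nu$ is purely atomic.
\item The cost is quadratic, and the non-atomic part of one of $\mu,\nu$ gives no mass to Lipschitz hypersurfaces.
\item The OT plans agree outside countably many Borel rectangles, on each of which $c$ has the form $a(x)+b(y)$.
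\item For some $\pi\in\Op$ and $\varrho<1$, all bounded Borel $f,g$ satisfy $\mathrm{Cov}_\pi(f(x),g(y))\le\varrho\sqrt{\mathrm{Var}_\mu f\,\mathrm{Var}_\nu g}$.
\end{enumerate}
\end{corollary}

Case (i) contains the theorem of \citet{source}. Case (ii) covers a finite training set with an arbitrary prior. For the quadratic cost, case (iv) covers products of orthogonal affine subspaces, the classical source of non-uniqueness.

\paragraph{Transport Maps}
\citet{source} leave the convergence of maps open. Qualitatively, it follows from the convergence of plans by a standard argument (cf.\ \citealp[Corollary 5.23]{villani}). Let $\Y\subset\R^d$, and suppose that $\pi^\alpha\in\Op_\alpha$ converge to $(\mathrm{Id},T)_\#\mu$. Let $T_\alpha(x,z)\in\Y$ be a generator with auxiliary noise $z$ that realizes the conditional laws of $\pi^\alpha$. Then Lemma \ref{lem:basic} gives $\mathbb E_{x\sim\mu,z}|T_\alpha(x,z)-T(x)|^2\to0$. Thus, under \eqref{eq:R}, every OT map is an $L^2$ limit of optimal UOT generators.

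\section{Towards the Selected OT Plan}
In this section, we keep the cost and the data fixed, and ask what happens without \eqref{eq:R}. We assume that \emph{each $\Psi_i$ is $C^2$ near $1$ with $\Psi_i''(1)>0$}, and put $\kappa_i=1/\Psi_i''(1)$. This includes the KL and softplus entropies.

\paragraph{Motivation}
Non-uniqueness often comes from cycles in the zero set of $G$ (see \citealp{mccann}). Suppose that there is a continuous family of such cycles. The divergence terms reweight the marginals by $O(1/\alpha)$, so a small flux must pass between neighboring cycles. It costs $O(1/\alpha^2)$, with a coefficient that depends on which edges of the cycles carry mass. The following setting makes this precise.

\begin{assumption}\label{ass}
Let $B\subset\R^k$ be the closure of a bounded connected Lipschitz domain. Let $(x_i)_{i\in I}$ and $(y_j)_{j\in J}$ be finite families of continuous injections from $B$ into $\X$ and $\Y$, with disjoint images within each family. Let $E\subset I\times J$ be a connected bipartite graph on $I\sqcup J$.
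\begin{enumerate}[label=(S\arabic*),itemsep=0pt]
\item $\mu=\sum_i(x_i)_\#(a_i\dd s)$ and $\nu=\sum_j(y_j)_\#(b_j\dd s)$, with $a_i,b_j\in L^\infty(B)$.
\item For some potentials as in Eq.~\ref{eq:gap}, $G_{ij}(s,t):=G(x_i(s),y_j(t))$ vanishes exactly when $(i,j)\in E$ and $s=t$. For $e\in E$, there is a continuous field $H_e$ of symmetric positive definite matrices such that, uniformly as $|t-s|\to0$,
\[
G_e(s,t)=\tfrac12H_e(s)(t-s)\cdot(t-s)+o(|t-s|^2).
\]
\item Let $\Theta$ be the set of measurable $\theta:B\to[0,\infty)^E$ with $\sum_j\theta_{ij}=a_i$ and $\sum_i\theta_{ij}=b_j$ a.e. Some $\theta^\circ\in\Theta$ has all components bounded below by a positive constant.
\end{enumerate}
\end{assumption}

\paragraph{Selection}
Under Assumption \ref{ass}, the OT plans are exactly $\pi_\theta=\sum_{(i,j)\in E}(x_i,y_j)_\#(\theta_{ij}\dd s)$ with $\theta\in\Theta$. Shift the potentials by opposite constants so that $\kappa_1\int u\dd\mu=\kappa_2\int v\dd\nu$. Define a mean-zero source term and a conductivity on $B$ by
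\[
f=\kappa_1\sum_ia_i\,u\circ x_i-\kappa_2\sum_jb_j\,v\circ y_j,\qquad A_\theta=\sum_{e\in E}\theta_eH_e^{-1}.
\]
Since $\sum_e\theta_e=\sum_ia_i$, the field $A_\theta$ is bounded and uniformly elliptic. The \emph{resistance} of $\pi_\theta$ is the finite convex functional
\begin{equation}\label{eq:res}
\En(\theta)=\max_{h\in H^1(B)}\int_B\Big(fh-\tfrac12A_\theta\nabla h\cdot\nabla h\Big)\dd s .
\end{equation}

\begin{theorem}\label{thm:select}
Under Assumption \ref{ass}, every cluster point of plans $\pi^\alpha\in\Op_\alpha$ as $\alpha\to\infty$ equals $\pi_\theta$ for a minimizer $\theta$ of $\En$ on $\Theta$. If this minimizer is unique, all UOT plans converge to $\pi_\theta$.
\end{theorem}

For $B=[0,L]$, integration by parts gives
\begin{equation}\label{eq:1d}
\En(\theta)=\int_0^L\frac{\Phi(s)^2}{2A_\theta(s)}\dd s,\qquad\Phi(s)=\int_0^sf .
\end{equation}
So \textbf{wherever the flux $\Phi$ is nonzero, the limit uses the edges of largest total conductivity.}

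\paragraph{Non-convergence}
The conductivity depends on derivatives of the sheets, while the UOT problem at a fixed $\alpha$ is stable under uniform perturbations of them. Hence different scales can favor different plans. We turn this into an example by the Baire category method for control systems, in the spirit of \citet{cellina}.

\begin{theorem}\label{thm:osc}
Let $c$ be the quadratic cost, and let $\mathcal A\subset(0,\infty)$ be any unbounded set of weights. There are probability measures $\mu,\nu$ on a closed disk $\X=\Y\subset\R^2$ with the following properties.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Each is carried by four disjoint $C^{1,1}$ arcs, with a density with respect to arclength that is bounded above and away from zero.
\item The set $\Op$ is infinite-dimensional, and contains the plans of two maps $T^+,T^-$ with $|T^+-T^-|\ge4$ $\mu$-a.e.
\item For every $\pi\in\Op$, there is a sequence $\alpha_n\uparrow\infty$ in $\mathcal A$ such that $\mathsf d_H(\Op_{\alpha_n},\{\pi\})\to0$.
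\end{enumerate}
In particular, no family $\pi^\alpha\in\Op_\alpha$ converges as $\alpha\to\infty$ in $\mathcal A$. The same non-convergence occurs in every dimension $d\ge2$, for bounded densities on $C^{1,1}$ hypersurfaces.
\end{theorem}

One may take $\mathcal A=\{2^n:n\ge0\}$, an unbounded version of the step schedule of \citet{source}. The theorem shows that the hypersurface condition in Corollary \ref{cor}(iii) cannot be dropped. For $d=1$, the monotone plan is the unique OT plan for the quadratic cost, so convergence always holds.

\section{Conclusion}
We studied the limit of UOT plans under a growing divergence weight when the OT plan is not unique. If the non-uniqueness is confined to rigid components, every OT plan is recovered. Otherwise, the limit can select one plan by its resistance, or can oscillate through all of them. Some questions remain. The necessity part of Theorem \ref{thm:main} allows the cost and the data to vary, and we do not characterize convergence for a single fixed problem. Theorem \ref{thm:select} does not decide between several minimizers of the resistance. Finally, our results are qualitative and concern exact minimizers, not the iterates of a training algorithm.

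\appendix
\section{Proofs}\label{app}

\paragraph{Csisz\'ar Divergence}
For a Lebesgue decomposition $\sigma=\rho\mu+\sigma^\perp$, we set
\[
D_\Psi(\sigma|\mu)=\int\Psi(\rho)\dd\mu+\Psi'(\infty)\|\sigma^\perp\|,\qquad \Psi'(\infty)=\lim_{r\to\infty}\Psi(r)/r\in(0,\infty].
\]
We use two standard facts \citep[Section 2]{lms}. The divergence is jointly weakly lower semi-continuous. It does not increase when both arguments are pushed forward by the same Borel map.

\subsection{Preliminary Lemmas}

\begin{lemma}\label{lem:basic}
(a) The set $\Op_\alpha$ is nonempty and compact. Suppose that $\mu_n\to\mu$ and $\nu_n\to\nu$ in TV, $\alpha_n\to\infty$, and $\pi^n\in\Op_{\alpha_n}(c;\mu_n,\nu_n)$. Then the marginals of $\pi^n$ converge to $\mu,\nu$ in TV, and all cluster points of $\pi^n$ lie in $\Op$.

(b) Suppose that $\pi^n\to\pi$ weakly and that the marginals converge in TV. Then
\[
\int F(x,y,a(x),b(y))\dd\pi^n\to\int F(x,y,a(x),b(y))\dd\pi
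\]
for every continuous $F$ and all bounded Borel maps $a,b$ into Euclidean spaces.
\end{lemma}
\begin{proof}
(a) Each $\Psi_i$ is convex and vanishes only at $1$. So for every $\eta>0$ there is $K$ such that $|r-1|\le\eta+K\Psi_i(r)$ for all $r$, and $K\Psi_i'(\infty)\ge1$. Hence $\|\sigma-\mu'\|\le\eta+KD_{\Psi_i}(\sigma|\mu')$ for every probability measure $\mu'$. This bounds the mass on sublevel sets of Eq.~\ref{eq:uot}, and lower semi-continuity gives existence and compactness. Comparison with an OT plan bounds the objective at $\pi^n$ by $C(\mu_n,\nu_n)$, which tends to $C(\mu,\nu)$. Thus both divergences tend to $0$ and $\limsup\int c\dd\pi^n\le C(\mu,\nu)$. The claims follow.

(b) By the theorems of Lusin and Tietze, $a$ and $b$ agree with continuous maps outside sets of arbitrarily small $\pi_0$- and $\pi_1$-measure, with the same componentwise bounds. By TV convergence, these sets are also small for the marginals of $\pi^n$ when $n$ is large. Now apply weak convergence to the continuous integrand.
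\end{proof}

\begin{lemma}\label{lem:comp}
Up to null sets, every rigid set lies in a maximal one, and distinct maximal rigid sets are disjoint. Every $\pi\in\Op$ is concentrated on $\bigcup_{k\ge0}\X_k\times\Y_k$.
\end{lemma}
\begin{proof}
A set $S$ of positive measure is rigid if and only if every sequence of cuts with $\sur(C_n)\to0$ has a subsequence along which $\one_{C_n}$ converges in measure on $S$ to the constant $0$ or to the constant $1$. So two rigid sets that meet in positive measure have a rigid union. An increasing union $S$ of rigid sets $S_j$ is rigid, because $\omega_S\le\omega_{S_j}+\m(S\setminus S_j)$. Maximizing the measure among the rigid supersets of a given rigid set proves the first statement.

Fix $k\ge1$ and $\pi\in\Op$. Let $Y'\subset\Y$ be the set where $\pi(\X_k\times\cdot)$ has positive density with respect to $\nu$. Suppose that $\sur(C_n)\to0$ and that $\one_{C_n}$ converges in measure on $\Z_k$ to a constant. By Eq.~\ref{eq:sur}, it converges to the same constant in the measure $\pi(\X_k\times\cdot)$, and hence in $\nu$-measure on $Y'$. So $\Z_k\cup Y'$ is rigid, and maximality gives $\pi(\X_k\times(\Y\setminus\Y_k))=0$. In the same way, $\pi((\X\setminus\X_k)\times\Y_k)=0$.
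\end{proof}

The next lemma slices the remainder $\Z_0$ into thin ordered layers.

\begin{lemma}\label{lem:slice}
For every $\delta>0$, there is a Borel function $w:\Z\to\mathbb Z$ with finite range such that
\[
w(x)\le w(y)\text{ on }\Gamma,\qquad \pi(w(x)\ne w(y))\le\delta,\qquad \m(\Z_0\cap\{w=l\})\le\delta
\]
for all $\pi\in\Op$ and $l\in\mathbb Z$.
\end{lemma}
\begin{proof}
Write $\m^2=\m\otimes\m$. For a Borel set $\Omega\subset\Z_0\times\Z_0$ and a cut $C$, let $\Omega[C]$ be the set of pairs in $\Omega$ with exactly one entry in $C$. Put
\[
b(\Omega)=\lim_{\eta\downarrow0}\ \sup_{\sur(C)\le\eta}\m^2(\Omega[C]).
\]
We claim that $\m^2(\Omega)>0$ implies $b(\Omega)>0$. Approximating $\Omega$ by finite disjoint unions of rectangles, we find a rectangle in which $\Omega$ has density above $3/4$. By Fubini's theorem, there are sets $S,S'\subset\Z_0$ of positive measure such that the section $\Omega_z$ satisfies $\m(\Omega_z\cap S')>\frac34\m(S')$ for every $z\in S$. If $C$ contains at least half of $S'$, every $z\in S\setminus C$ is separated by $C$ from a subset of $\Omega_z$ of measure at least $\m(S')/4$. Otherwise, this holds for every $z\in S\cap C$. Thus
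\[
\min\{\m(S\cap C),\m(S\setminus C)\}\le4\,\m^2(\Omega[C])/\m(S').
\]
If $b(\Omega)=0$, then $S$ is a rigid subset of $\Z_0$, contrary to Lemma \ref{lem:comp}.

Start from $\Omega_0=\Z_0\times\Z_0$. Choose a cut $C_i$ with $\sur(C_i)\le2^{-i}\delta$ and $\m^2(\Omega_{i-1}[C_i])\ge b(\Omega_{i-1})/2$, and set $\Omega_i=\Omega_{i-1}\setminus\Omega_{i-1}[C_i]$. Since $b$ is monotone,
\[
b\Big(\bigcap_j\Omega_j\Big)\le2\,\m^2(\Omega_{i-1}\setminus\Omega_i)\to0.
\]
By the claim, $\m^2(\Omega_N)\le\delta^2$ for some $N$. Take $w=\sum_{i=1}^N2^i\one_{C_i}$. The first two properties follow from the definition of a cut and Eq.~\ref{eq:sur}. The third holds because $(\Z_0\cap\{w=l\})^2\subset\Omega_N$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
The implication (b)$\Rightarrow$(c) is immediate.

\begin{proof}[Proof of (a)$\Rightarrow$(b)]
Condition \eqref{eq:R} depends only on $\Op$, so we may assume $c'=c$.

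\emph{Step 1: reduction to balanced problems.}
Take a UOT minimizer with mass $M_n$ and normalized marginals $\mu_n',\nu_n'$. By Lemma \ref{lem:basic}, $M_n\to1$ and $(\mu_n',\nu_n')\to(\mu,\nu)$ in TV. The divergences depend only on the marginals, so $M_n\Op(c;\mu_n',\nu_n')\subset\Op_{\alpha_n}(c;\mu_n,\nu_n)$. Since all cluster points of UOT minimizers lie in $\Op$, it suffices to prove that $\Op(c;\mu_n,\nu_n)\to\Op$ whenever
\[
\delta_n:=\|\mu_n-\mu\|+\|\nu_n-\nu\|\to0 .
\]
Suppose not. Along a subsequence, these sets converge in $\mathsf d_H$ to a compact convex set $\Op'\subsetneq\Op$. By the Hahn--Banach theorem, there are $\pi\in\Op$ and a continuous $F$ with $0\le F\le1$ such that $\int F\dd\pi<\min_{\pi'\in\Op'}\int F\dd\pi'$. Let $\pi^n$ minimize the integral of $F$ over $\Op(c;\mu_n,\nu_n)$. We may assume $\pi^n\to\bar\pi\in\Op'$. We will show that
\begin{equation}\label{eq:block}
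\int_{\X_k\times\Y_k}F\dd\bar\pi\le\int_{\X_k\times\Y_k}F\dd\pi\qquad\text{for all }k\ge1 .
\end{equation}
For $k=0$, equality holds by \eqref{eq:R}. Summing over $k$ then gives a contradiction.

Fix $k\ge1$, and write $S=\Z_k$, $R=\X_k\times\Y_k$ and $\omega=\omega_S$. By Lemmas \ref{lem:basic}(b) and \ref{lem:comp}, $\pi^n(R)\to\mu(\X_k)=\nu(\Y_k)$. The marginals of $\pi^n|_R$ are dominated by $\mu_n|_{\X_k}$ and $\nu_n|_{\Y_k}$. Hence they converge in TV to $\mu|_{\X_k}$ and $\nu|_{\Y_k}$, which are the marginals of $\pi|_R$.

\emph{Step 2: the potentials change by a constant on most of $S$.}
Let $u_n,v_n$ be potentials for $(\mu_n,\nu_n)$, with gap $G_n$ and zero set $\Gamma_n=\{G_n=0\}$. Define $w_n=u_n-u$ on $\X$ and $w_n=v-v_n$ on $\Y$. Then $G_n=G-w_n(x)+w_n(y)$, and $G=0$ on $\Gamma$. Therefore
\begin{equation}\label{eq:order}
w_n(x)\le w_n(y)\text{ on }\Gamma,\qquad w_n(x)\ge w_n(y)\text{ on }\Gamma_n,\qquad \Gamma\cap\{w_n(x)=w_n(y)\}\subset\Gamma_n .
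\end{equation}
Also, every cut satisfies
\begin{equation}\label{eq:cutbound}
\sur(C)\le\delta_n+\pi^n(x\notin C,\ y\in C).
\end{equation}
Let $t_n$ be a median of $w_n$ for $\m|_S$. By Eqs.~\ref{eq:order} and \ref{eq:cutbound}, both $\{w_n>t_n\}$ and $\{w_n\ge t_n\}$ are cuts of surplus at most $\delta_n$. So $S_n:=S\cap\{w_n=t_n\}$ satisfies $\m(S\setminus S_n)\le2\omega(\delta_n)\to0$. By Eq.~\ref{eq:order},
\begin{equation}\label{eq:persist}
\pi(R\setminus\Gamma_n)\to0 .
\end{equation}

\emph{Step 3: the secondary potentials are bounded on most of $S$.}
For fixed $n$, compactness shows that the OT value of the cost $F+KG_n$ between $\mu_n$ and $\nu_n$ increases to $\int F\dd\pi^n$ as $K\to\infty$. Duality for a large $K$ gives a continuous $f_n:\Z\to\R$ such that
\[
e_n(x,y):=F(x,y)-f_n(x)+f_n(y)\ge0\text{ on }\Gamma_n,\qquad\int e_n\dd\pi^n\le1/n .
\]
Add a constant so that $0$ is a median of $f_n$ for $\m|_S$. For $r\in\R$, put
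\[
C_r=\{w_n>t_n\}\cup\{x\in\X:w_n=t_n,\ f_n>r\}\cup\{y\in\Y:w_n=t_n,\ f_n>r-1\}.
\]
This is a cut. Indeed, let $x\in C_r$ and $(x,y)\in\Gamma$. Either $w_n(y)>t_n$, or $w_n(x)=w_n(y)=t_n$. In the second case $(x,y)\in\Gamma_n$, so $f_n(y)\ge f_n(x)-1>r-1$.

Now let $(x,y)\in\Gamma_n$ with $x\notin C_r$ and $y\in C_r$. Eq.~\ref{eq:order} forces $w_n(x)=w_n(y)=t_n$, so $f_n(x)\le r$ and $f_n(y)>r-1$. Unless $e_n(x,y)>1$, this gives $f_n(x)>r-2$. By Eq.~\ref{eq:cutbound},
\[
\sur(C_r)\le\delta_n+1/n+\mu_n(r-2<f_n\le r).
\]
Fix an integer $N$ with $\omega(2/N)<\m(S)/4$. For large $n$, the pigeonhole principle gives $r\in\{2,4,\dots,2N\}$ with $\sur(C_r)\le2/N$. This cut misses $S_n\cap\{f_n\le0\}$, which has measure at least $\m(S)/2-o(1)$. Hence $\m(S\cap C_r)\le\omega(2/N)$. In the same way, some $r'\in\{-2,-4,\dots,-2N\}$ gives a cut that contains $S_n\cap\{f_n\ge0\}$ and satisfies $\m(S\setminus C_{r'})\le\omega(2/N)$. Thus the set $V_n=\{|f_n|>2N+1\}$ satisfies
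\[
\m(S\cap V_n)\le2\omega(2/N)+o(1).
\]

\emph{Step 4: truncation.}
Let $h_n$ be $f_n$ truncated at $\pm(2N+1)$, and put $\Delta_n=h_n(x)-h_n(y)$. The value of $\Delta_n$ lies between $0$ and $f_n(x)-f_n(y)=F-e_n$, and equals the latter if $x,y\notin V_n$. So on $\Gamma_n$ we have $\Delta_n\ge-e_n$ and
\[
\Delta_n\le F\le\Delta_n+e_n+\one_{V_n}(x)+\one_{V_n}(y).
\]
We use in turn the right inequality, the TV convergence from Step 1, and the left inequality together with Eq.~\ref{eq:persist}:
\begin{align*}
\int_RF\dd\pi^n&\le\int_R\Delta_n\dd\pi^n+2\omega(2/N)+o(1)\\
&=\int_R\Delta_n\dd\pi+2\omega(2/N)+o(1)\le\int_RF\dd\pi+2\omega(2/N)+o(1).
\end{align*}
Let $n\to\infty$, using Lemma \ref{lem:basic}(b), and then let $N\to\infty$. This proves Eq.~\ref{eq:block}.
\end{proof}

\begin{proof}[Proof of (c)$\Rightarrow$(a) and of the last statement]
Let $\mathcal G$ be the complete metric space of continuous functions $G'\ge0$ that vanish on $\Gamma$, with the uniform distance. Take $\pi\in\Op$, a continuous $F$ with $0\le F\le1$, and $\eps>0$. Write $\hat F(x,y)=\one_{\X_0}(x)F(x,y)$. Let $U(\pi,F,\eps)$ be the set of $G'\in\mathcal G$ for which there are probability measures $\mu',\nu'$ with
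\begin{equation}\label{eq:U}
\|\mu'-\mu\|+\|\nu'-\nu\|<\eps,\qquad\int\hat F\dd\gamma'<\int\hat F\dd\pi+\eps\quad\text{for all }\gamma'\in\Op(G';\mu',\nu').
\end{equation}
This set is open, by the stability of optimal plans in the cost and Lemma \ref{lem:basic}(b). In Steps 1 and 2 we show that it is dense. Since $(G'-t)_+\to G'$ as $t\downarrow0$, it suffices to approximate a function $G'$ that vanishes on a neighborhood of $\Gamma$.

\emph{Step 1: shifting $\pi$ across the layers.}
Fix a small $\eta>0$. Partition $\X_0\times\Y_0$ into Borel rectangles $R_1,\dots,R_N$, so small that $F$ oscillates by at most $\eta$ on each and $G'$ vanishes on each one that meets $\Gamma$. Take $w$ from Lemma \ref{lem:slice} with $\delta=\eta/(N+1)$, and let $\pi^=$ be the restriction of $\pi$ to $\{w(x)=w(y)\}$.

Let $M_l=\pi^=(R_l)$. Write $\pi^=|_{R_l}$ as the image of Lebesgue measure on $[0,M_l)$ under a Borel map $r\mapsto(x(r),y(r))\in R_l$ for which $w(x(r))=w(y(r))$ is nondecreasing. Such a map is obtained by parametrizing the levels of $w$ one after another. Each level occupies an interval of length at most $\delta$. Replace $\pi^=|_{R_l}$ by the image of Lebesgue measure on $[0,M_l-\delta)$ under $r\mapsto(x(r+\delta),y(r))$, or by $0$ if $M_l\le\delta$. The new measure is concentrated on $R_l\cap\{w(x)\ge w(y)+1\}$.

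Do this for every $l$, and keep $\pi^=$ outside $\X_0\times\Y_0$. The resulting measure $\gamma$ has marginals dominated by $\mu,\nu$ and mass at least $1-\eta$. Moreover, $\int G'\dd\gamma=0$ and $\int\hat F\dd\gamma\le\int\hat F\dd\pi+\eta$.

\emph{Step 2: perturbing the cost.}
Define
\[
P(x,y)=w(x)-w(y)-\one_{\X_0}(x)+\hat F(x,y).
\]
Then $P\le0$ on $\Gamma$. By Step 1 and Lemma \ref{lem:comp}, $P\ge0$ $\gamma$-a.e. By Lusin's theorem, there are compact sets $K\subset\X$ and $K'\subset\Y$, each of measure at least $1-\eta$, such that $P$ is continuous on $K\times K'$. Let $\tilde\gamma$ be the normalized restriction of $\gamma$ to $K\times K'$, with marginals $\mu',\nu'$. Then
\[
\|\mu'-\mu\|+\|\nu'-\nu\|\le12\eta,\qquad\int\hat F\dd\tilde\gamma\le\frac{\int\hat F\dd\pi+\eta}{1-3\eta}.
\]
By Tietze's theorem, some $\tilde P\in\mathcal G$ equals $P_+$ on $K\times K'$. For any $t>0$ and $\gamma'\in\Op(G'+t\tilde P;\mu',\nu')$,
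\[
t\int P\dd\gamma'\le\int(G'+t\tilde P)\dd\gamma'\le\int(G'+t\tilde P)\dd\tilde\gamma=t\int P\dd\tilde\gamma .
\]
The integral of $P-\hat F$ depends only on the marginals, so $\int\hat F\dd\gamma'\le\int\hat F\dd\tilde\gamma$. If $\eta$ is small in terms of $\eps$, then $G'+t\tilde P\in U(\pi,F,\eps)$ for all $t>0$. This proves density.

\emph{Step 3: conclusion.}
Suppose that \eqref{eq:R} fails. Then there are $\pi,\pi'\in\Op$ and a continuous $0\le F\le1$ with $\int\hat F\dd\pi<\int\hat F\dd\pi'$. The functions that are positive off $\Gamma$ form a dense $G_\delta$ subset of $\mathcal G$; for density, add a small multiple of $\mathrm{dist}(\cdot,\Gamma)$. By Baire's theorem, there is such a function $G'$, arbitrarily close to $G$, that lies in $U(\pi,F,1/n)\cap U(\pi',1-F,1/n)$ for every $n$. Put
\[
c'(x,y)=u(x)+v(y)+G'(x,y)+\|G-G'\|_\infty\ge c(x,y).
\]
The set $\Op(c';\mu,\nu)$ consists of the couplings concentrated on $\Gamma$, so it equals $\Op$. For any marginals, $c'$ and $G'$ have the same OT plans.

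Take $(\mu_n,\nu_n)$ from the definition of $U(\pi,F,1/n)$ for even $n$, and from that of $U(\pi',1-F,1/n)$ for odd $n$. Apply Lemma \ref{lem:basic} with these data fixed. It gives $\alpha_n\ge n$ such that the corresponding strict inequality in Eq.~\ref{eq:U} holds on all of $\Op_{\alpha_n}(c';\mu_n,\nu_n)$. If a sequence chosen from these sets converged to $\bar\pi$, then Lemma \ref{lem:basic} would give
\[
\int\hat F\dd\bar\pi\le\int\hat F\dd\pi,\qquad\mu(\X_0)-\int\hat F\dd\bar\pi\le\mu(\X_0)-\int\hat F\dd\pi' .
\]
These two inequalities are incompatible, so (c) fails.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}
\begin{proof}
Case (i) is trivial. By Lemma \ref{lem:comp}, we may replace $\X_0\times\Y$ by $\X\times\Y_0$ in \eqref{eq:R}, so in (ii) and (iii) it suffices to treat $\mu$. Every atom is a rigid set. Hence $\mu|_{\X_0}$ is dominated by the non-atomic part of $\mu$, which proves (ii).

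For (iii), consider the convex function $\varphi(x)=\max_{y\in\Y}\{x\cdot y-|y|^2/2+v(y)/(2\tau)\}$ on $\R^d$. If $G(x,y)=0$, then $y\in\partial\varphi(x)$. A finite convex function on $\R^d$ is differentiable outside countably many Lipschitz hypersurfaces \citep{zajicek}. So every OT plan equals $(\mathrm{Id},\nabla\varphi)_\#(\mu|_{\X_0})$ on $\X_0\times\Y$.

For (iv), on each of the rectangles we have $G(x,y')+G(x',y)=G(x,y)+G(x',y')$. Since $G\ge0$, its zero set there is again a Borel rectangle $R$. Let $\pi\in\Op$ with $\pi(R)>0$, and let $\mu',\nu'$ be the normalized marginals of $\pi|_R$. Replacing $\pi|_R$ by $\pi(R)\,\mu'\otimes\nu'$ preserves optimality. So Eq.~\ref{eq:sur} gives
\[
\sur(C)\ge\pi(R)\big[\mu'(C)(1-\nu'(C))+\nu'(C)(1-\mu'(C))\big].
\]
If the surplus is small, then $\mu'(C)$ and $\nu'(C)$ are both near $0$ or both near $1$. Hence the set where $\mu'+\nu'$ has positive density with respect to $\m$ is rigid, and $\pi(R\cap(\X_0\times\Y))=0$. Thus no OT plan charges the rectangles within $\X_0\times\Y$, and \eqref{eq:R} follows.

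For (v), Eq.~\ref{eq:sur} gives $\sur(C)\ge(1-\varrho)(\mathrm{Var}_\mu\one_C+\mathrm{Var}_\nu\one_C)+(\mu(C)-\nu(C))^2$. So $\Z$ itself is rigid.
\end{proof}

\subsection{Proof of Theorem \ref{thm:select}}
\begin{proof}
Write $\eps=1/\alpha$.

\emph{Step 1: removing the first-order term.}
For small $\eps$ and $|\beta|\le1$, define functions $\rho_\eps,\sigma_\eps$ with values near $1$ by
\[
\Psi_1'(\rho_\eps)=-\eps(u+\beta),\qquad\Psi_2'(\sigma_\eps)=-\eps(v-\beta).
\]
By the normalization of the potentials, $\eps^{-1}(\int\sigma_\eps\dd\nu-\int\rho_\eps\dd\mu)\to(\kappa_1+\kappa_2)\beta$ uniformly in $\beta$. So we can choose $\beta=\beta_\eps\to0$ for which the two masses are equal. Then $(\rho_\eps-1)/\eps\to-\kappa_1u$ and $(\sigma_\eps-1)/\eps\to-\kappa_2v$ uniformly. Since $\sum_ia_i=\sum_jb_j$, the mean-zero functions
\[
f_\eps=\frac1\eps\Big(\sum_jb_j\,\sigma_\eps\circ y_j-\sum_ia_i\,\rho_\eps\circ x_i\Big)
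\]
converge to $f$ in $L^\infty(B)$.

Insert $c=G+(u+\beta)+(v-\beta)$ into Eq.~\ref{eq:uot}. Up to a constant independent of $\pi$, the objective becomes
\[
W_\eps(\pi)=\int G\dd\pi+\alpha\mathcal B_1(\pi_0)+\alpha\mathcal B_2(\pi_1).
\]
Here, for $\pi_0=\rho\mu+\pi_0^\perp$,
\[
\mathcal B_1(\pi_0)=\int\big[\Psi_1(\rho)-\Psi_1(\rho_\eps)-\Psi_1'(\rho_\eps)(\rho-\rho_\eps)\big]\dd\mu+\int\big[\Psi_1'(\infty)-\Psi_1'(\rho_\eps)\big]\dd\pi_0^\perp,
\]
and $\mathcal B_2$ is defined in the same way with $\Psi_2,\sigma_\eps,\nu$. The function $\Psi_1$ is convex, and strongly convex near $1$. So, for some $c_0>0$ and all small $\eps$, the first bracket is at least $c_0\min\{|\rho-\rho_\eps|^2,|\rho-\rho_\eps|\}$ and the second is at least $c_0$. Hence
\begin{equation}\label{eq:breg}
\|\pi_0-\rho_\eps\mu\|=O\big(\mathcal B_1^{1/2}+\mathcal B_1\big),\qquad\|\pi_1-\sigma_\eps\nu\|=O\big(\mathcal B_2^{1/2}+\mathcal B_2\big).
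\end{equation}

\emph{Step 2: upper bound.}
We prove that
\begin{equation}\label{eq:upper}
\limsup_{\eps\to0}\eps^{-2}\min W_\eps\le\En(\theta)\qquad\text{for every }\theta\in\Theta,
\end{equation}
using a dynamic construction as in \citet{bb}. Since $\En$ is finite and convex, we may replace $\theta$ by $(1-\eta)\theta+\eta\theta^\circ$ with $\eta$ small. So assume that all $\theta_e$ are bounded below by a positive constant.

For $\zeta\in L^2(B;\R^k)$, write $\nabla^*\zeta=g$ if $\int\zeta\cdot\nabla\chi=\int g\chi$ for all $\chi\in H^1(B)$. Let $h$ be a maximizer in Eq.~\ref{eq:res}, and put $\zeta_e=\theta_eH_e^{-1}\nabla h$. Then
\[
\nabla^*\sum_e\zeta_e=f,\qquad\sum_e\int\frac{H_e\zeta_e\cdot\zeta_e}{2\theta_e}=\En(\theta).
\]
Fix an edge $e_0$. Replace each $\zeta_e$ with $e\ne e_0$ by an $L^2$-close smooth field with compact support in the interior of $B$, and change $\zeta_{e_0}$ so that the sum is preserved. The energy increases by at most an arbitrarily small $\eta$, and now every $\nabla^*\zeta_e$ exists and is bounded. Next, add to $\zeta_{e_0}$ the gradient of a solution of the Neumann problem $\nabla^*\nabla h_\eps=f_\eps-f$. This gradient tends to $0$ in $L^2$ by the Poincar\'e inequality. We obtain fields $\zeta_e^\eps\to\zeta_e$ in $L^2$ such that the functions $g_e=\nabla^*\zeta_e^\eps$ are bounded uniformly in $\eps$ and sum to $f_\eps$.

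At each point of $B$, consider the linear system for $(n_e)_{e\in E}$:
\[
\sum_jn_{ij}=a_i\frac{\rho_\eps\circ x_i-1}{\eps},\qquad\sum_in_{ij}=b_j\frac{\sigma_\eps\circ y_j-1}{\eps}-\sum_ig_{ij}.
\]
The two families of right-hand sides have the same total, because $\sum_eg_e=f_\eps$. Solving on a fixed spanning tree of $E$ gives measurable solutions that are bounded uniformly in $\eps$. Put
\[
\theta_e^r=\theta_e+\eps n_e+r\eps g_e,\qquad0\le r\le1 .
\]
These densities are positive for small $\eps$ and converge uniformly to $\theta_e$. Extended by zero, they solve the continuity equation on $\R^k$ with the square-integrable velocity $\eps\zeta_e^\eps/\theta_e^r$.

By the superposition principle \citep[Theorem 8.2.1]{ags}, such a solution is the family of time marginals of a measure $\mathbf P_e$ on absolutely continuous integral curves $\xi$ of the velocity. These curves stay in the closed set $B$. For $e=(i,j)$, push $\mathbf P_e$ forward by $\xi\mapsto(x_i(\xi_0),y_j(\xi_1))$, and sum over $e$. The resulting plan has marginals $\rho_\eps\mu$ and $\sigma_\eps\nu$, so $\mathcal B_1=\mathcal B_2=0$.

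Let $\ell(\xi)$ be the length of $\xi$. By (S2), Jensen's inequality and the uniform continuity of $H_e$, there is a bounded nondecreasing function $\varpi$ with $\varpi(0+)=0$ such that
\[
G_e(\xi_0,\xi_1)\le\int_0^1\Big(\tfrac12H_e(\xi_r)\dot\xi_r\cdot\dot\xi_r+\varpi(\ell(\xi))|\dot\xi_r|^2\Big)\dd r .
\]
The first term integrates under $\mathbf P_e$ to $\eps^2\big(\int H_e\zeta_e\cdot\zeta_e/(2\theta_e)+o(1)\big)$. The second integrates to $o(\eps^2)$. Indeed, $\int\ell\dd\mathbf P_e=O(\eps)$, and the functions $\eps^{-2}|\dot\xi_r|^2$ are uniformly integrable as $\eps\to0$, because $\zeta_e^\eps$ converges in $L^2$. Summing over $e$ and letting $\eta\to0$ proves Eq.~\ref{eq:upper}.

\emph{Step 3: lower bound.}
Let $\pi^\alpha\in\Op_\alpha$ converge along a sequence $\alpha\to\infty$. By Lemma \ref{lem:basic}, the limit is some $\pi_\theta$. Step 2 gives $W_\eps(\pi^\alpha)=O(\eps^2)$, so $\mathcal B_1,\mathcal B_2=O(\eps^3)$. By Eq.~\ref{eq:breg}, the marginals of $\pi^\alpha$ are within $O(\eps^{3/2})$ of $\rho_\eps\mu$ and $\sigma_\eps\nu$ in TV. The same is then true of the restriction $\tilde\pi^\alpha$ of $\pi^\alpha$ to the compact set $\bigcup_{i,j}x_i(B)\times y_j(B)$, and $\tilde\pi^\alpha\to\pi_\theta$. We use $(i,j,s,t)$ as coordinates on this set.

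Fix $h\in C_c^\infty(\R^k)$. Let $Q_e=\frac12H_e^{-1}\nabla h\cdot\nabla h$ for $e\in E$, and $Q_{ij}=0$ for $(i,j)\notin E$. Uniformly in all coordinates,
\begin{equation}\label{eq:young}
\eps\,(h(t)-h(s))\le G_{ij}(s,t)+\eps^2Q_{ij}(s)+o(\eps^2).
\end{equation}
For $(i,j)\notin E$, this holds because $G_{ij}$ has a positive minimum. For $e\in E$, (S2) and compactness give $G_e\ge c_1|t-s|^2$ with $c_1>0$. So the inequality is trivial unless $|t-s|=O(\eps)$. In that range, it follows from Taylor expansion and Young's inequality.

Integrate Eq.~\ref{eq:young} against $\tilde\pi^\alpha$. The left side gives $\eps^2\int fh+o(\eps^2)$, and the integral of $Q$ tends to $\frac12\int A_\theta\nabla h\cdot\nabla h$. Restrictions of such $h$ are dense in $H^1(B)$. Therefore
\[
\En(\theta)\le\liminf\eps^{-2}W_\eps(\pi^\alpha)\le\inf_\Theta\En ,
\]
where the last inequality is Eq.~\ref{eq:upper}. The final statement of the theorem follows by compactness.
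\end{proof}

\subsection{Proof of Theorem \ref{thm:osc}}
\begin{proof}
Let $\X=\Y$ be the closed disk of radius $10$ about the origin. Indices of points are taken modulo $4$, and $(a,b)^\perp=(-b,a)$. The graph $E$ is the $8$-cycle with edges $(i,i)$ and $(i+1,i)$.

\emph{Step 1: a controlled family of arcs.}
A configuration is $z=(x_1,x_2,y_1,y_2)\in(\R^2)^4$, extended by $x_{i+2}=-x_i$ and $y_{i+2}=-y_i$. The base configuration $z_0$ is
\[
x_1=(1,-1),\qquad x_2=(1,1),\qquad y_1=(6,2),\qquad y_2=(2,4).
\]
Put $k_{ij}(z)=(y_{i-1}-y_i)\cdot(x_j-x_{j+1})$. At $z_0$, we have $(k_{11},k_{21},k_{22},k_{32})=(12,4,8,16)$. The other four edges repeat these values. Define
\[
M(z)=\begin{pmatrix}1/k_{22}&-1/k_{21}\\-1/k_{32}&1/k_{11}\end{pmatrix},\qquad M(z_0)=\frac1{48}\begin{pmatrix}6&-12\\-3&4\end{pmatrix}.
\]
This matrix is smooth and invertible near $z_0$. For $\lambda$ in the probability simplex $\Sigma\subset\R^4$, define vectors $p,q\in\R^2$ by
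\begin{align*}
p&=(\lambda_1+\lambda_2)\,(5,6)+(\lambda_3+\lambda_4)\,(8,12),\\
q&=M(z)^{-1}M(z_0)\big[(\lambda_1+2\lambda_2)\,(3,1)+(2\lambda_3+\lambda_4)\,(4,1)\big].
\end{align*}
For $z$ near $z_0$, all their entries lie between two positive constants. The matrix $48M(z_0)$ sends $(3,1)$ to $(6,-5)$ and $(4,1)$ to $(12,-8)$. Hence
\begin{equation}\label{eq:sign}
p\cdot M(z)q=\frac{(\lambda_1+\lambda_2)(2\lambda_3+\lambda_4)-(\lambda_3+\lambda_4)(\lambda_1+2\lambda_2)}4=\frac{\lambda_1\lambda_3-\lambda_2\lambda_4}4 .
\end{equation}

Let $\Lambda=L^\infty([0,L];\Sigma)$ with the weak$^*$ topology. It is a compact metrizable space. For a control $\lambda\in\Lambda$, set $p_{i+2}=p_i$ and $q_{i+2}=q_i$, and solve
\begin{equation}\label{eq:ode}
x_i'=p_i\,(y_{i-1}-y_i)^\perp,\qquad y_j'=q_j\,(x_j-x_{j+1})^\perp,\qquad z(0)=z_0 .
\end{equation}
The right-hand side is smooth in $z$ and linear in $\lambda$. For small $L$, every control gives a unique Lipschitz solution, which stays within $O(L)$ of $z_0$. All smallness conditions on $L$ below are uniform in $\lambda$. The solution depends continuously on $\lambda\in\Lambda$ in the uniform norm. Indeed, the solutions are equi-Lipschitz, and linearity in $\lambda$ lets us pass to the limit in the integral equation.

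Let $\mu_\lambda=\frac1{4L}\sum_i(x_i)_\#\mathrm{d}s$ and $\nu_\lambda=\frac1{4L}\sum_j(y_j)_\#\mathrm{d}s$. The speeds in Eq.~\ref{eq:ode} lie between positive constants, and the unit tangents are Lipschitz in $s$ and nearly constant. So the curves are disjoint simple $C^{1,1}$ arcs, and (a) holds for every control.

\emph{Step 2: the OT plans.}
Define $\varphi_i$ and $\psi_j$ by $\varphi_i'=x_i'\cdot y_i$ and $\psi_j'=y_j'\cdot x_j$, with initial values
\[
(\varphi_1,\dots,\varphi_4)(0)=(0,4,0,4),\qquad(\psi_1,\dots,\psi_4)(0)=(4,2,4,2).
\]
Put $g_{ij}(s,t)=\varphi_i(s)+\psi_j(t)-x_i(s)\cdot y_j(t)$. At $s=t=0$, this is $0$ on $E$ and at least $4$ off $E$. So $g_{ij}>0$ off $E$ when $L$ is small. For $(i,j)\in E$, the orthogonality in Eq.~\ref{eq:ode} gives $\varphi_i'=x_i'\cdot y_j$ and $\psi_j'=y_j'\cdot x_i$. Hence $g_{ij}(s,s)=0$ and
\begin{equation}\label{eq:double}
g_{ij}(s,t)=\int_t^s\!\int_t^rx_i'(r)\cdot y_j'(r')\dd r'\dd r .
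\end{equation}
The integrand equals $p_i(r)q_j(r')(k_{ij}(z_0)+O(L))$, so it is bounded below by a positive constant. Thus $g_{ij}(s,t)>0$ for $s\ne t$.

On the arcs, set $u\circ x_i=\tau|x_i|^2-2\tau\varphi_i$ and $v\circ y_j=\tau|y_j|^2-2\tau\psi_j$. Extend $u$ to $\X$ as the minimum of $c(x,y)-v(y)$ over the target arcs. Then extend $v$ to $\Y$ as the minimum of $c(x,y)-u(x)$ over $\X$. The values on the arcs are unchanged, $G\ge0$, and $G_{ij}=2\tau g_{ij}$. So the OT plans are exactly
\[
\pi_{\lambda,\vartheta}=\frac1{4L}\sum_{i=1}^4\Big[(x_i,y_i)_\#(\vartheta\dd s)+(x_{i+1},y_i)_\#((1-\vartheta)\dd s)\Big],\qquad\vartheta\in L^\infty([0,L];[0,1]).
\]
This plan is jointly continuous in $(\lambda,\vartheta)$ for the weak$^*$ topologies. The choices $\vartheta=1$ and $\vartheta=0$ give the maps $T^+(x_i(s))=y_i(s)$ and $T^-(x_i(s))=y_{i-1}(s)$. Since $|y_i-y_{i-1}|\ge\sqrt{20}$ at $z_0$, (b) holds for small $L$.

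\emph{Step 3: selection for continuous controls.}
Suppose that $\lambda$ is continuous. By Eq.~\ref{eq:double}, Assumption \ref{ass} holds with $H_{ij}=2\tau p_iq_jk_{ij}$, and with $\vartheta=1/2$ in (S3). We have $(u\circ x_i)'=2\tau x_i'\cdot(x_i-y_i)$ and $(v\circ y_j)'=2\tau y_j'\cdot(y_j-x_j)$. Evaluating near $z_0$ gives
\[
\big((u\circ x_1)',(u\circ x_2)',(v\circ y_1)',(v\circ y_2)'\big)=2\tau\,(-6p_1,-14p_2,10q_1,6q_2)+O(L),
\]
and the other four arcs repeat these values. So the mean-zero function $f$ is strictly decreasing, and $\Phi>0$ on $(0,L)$.

The conductivity of $\pi_{\lambda,\vartheta}$ at $s$ is affine in $\vartheta(s)$, with slope
\[
\frac1{4L}\sum_{i=1}^4\Big(\frac1{H_{ii}}-\frac1{H_{i+1,i}}\Big)=\frac{p\cdot M(z)q}{4L\tau\,p_1p_2q_1q_2}.
\]
By Theorem \ref{thm:select} and Eqs.~\ref{eq:1d} and \ref{eq:sign}, every cluster point $\pi_{\lambda,\vartheta}$ of the UOT plans satisfies
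\begin{equation}\label{eq:bang}
\vartheta=1\text{ a.e.\ on }\{\lambda_1\lambda_3>\lambda_2\lambda_4\},\qquad\vartheta=0\text{ a.e.\ on }\{\lambda_1\lambda_3<\lambda_2\lambda_4\}.
\end{equation}

\emph{Step 4: a generic control.}
Let $\mathcal D$ be the countable family of finite unions of subintervals of $[0,L]$ with endpoints in $L\mathbb Q$. The indicators of these sets are weak$^*$ dense in $L^\infty([0,L];[0,1])$. For $D\in\mathcal D$ and $n\ge1$, let $U_{D,n}$ be the set of $\lambda\in\Lambda$ for which some $\alpha\in\mathcal A$ with $\alpha>n$ satisfies
\[
\mathsf d(\pi,\pi_{\lambda,\one_D})<1/n\qquad\text{for all }\pi\in\Op_\alpha(c;\mu_\lambda,\nu_\lambda).
\]

We first show that $U_{D,n}$ is open. Fix $\alpha$ and let $\lambda^l\to\lambda$. On $\X$, consider the Borel map that moves each $x_i(s)$ to the corresponding point for $\lambda^l$ and fixes all other points. Define a map on $\Y$ in the same way. These maps tend uniformly to the identity, and they send $\mu_\lambda,\nu_\lambda$ to $\mu_{\lambda^l},\nu_{\lambda^l}$. Pushing forward a minimizer for $\lambda$ does not increase the divergences and changes the transport cost by $o(1)$. Together with joint lower semi-continuity, this shows that every cluster point of minimizers for $\lambda^l$ is a minimizer for $\lambda$. The masses of these minimizers are bounded, so openness follows from the continuity of $\pi_{\lambda,\one_D}$.

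Next, $U_{D,n}$ is dense. By rapid switching, step functions with values in the vertices of $\Sigma$ are weak$^*$ dense in $\Lambda$. The function $\lambda_1\lambda_3-\lambda_2\lambda_4$ takes both signs arbitrarily near every vertex. For the first vertex, use $(1-\eta,0,\eta,0)$ and $(1-2\eta,\eta,0,\eta)$; the others are symmetric. So any control is approximated by step controls for which this function is positive on $D$ and negative off $D$. Linear interpolation near the jumps gives a continuous control $\lambda'$ with the same signs outside a set of arbitrarily small measure. By Eq.~\ref{eq:bang}, we can arrange that all cluster points of the UOT plans for $\lambda'$ lie within $1/(2n)$ of $\pi_{\lambda',\one_D}$. Then all minimizers lie within $1/n$ of it for every sufficiently large $\alpha$. Thus $\lambda'\in U_{D,n}$.

By Baire's theorem, some $\lambda$ belongs to all the sets $U_{D,n}$. Take $\mu=\mu_\lambda$ and $\nu=\nu_\lambda$. Given an OT plan $\pi_{\lambda,\vartheta}$, choose $D_n\in\mathcal D$ with $\one_{D_n}\to\vartheta$ weak$^*$, and take $\alpha_n$ from the definition of $U_{D_n,n}$. An increasing subsequence satisfies (c). Applying (c) to the plans of $T^+$ and $T^-$ shows that no family converges.

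\emph{Step 5: higher dimensions.}
For $d>2$, let $\gamma$ be the uniform measure on $[0,1]^{d-2}$. Consider $\mu\otimes\gamma$ and $\nu\otimes\gamma$ on the product of the disk and this cube. They have bounded densities on $C^{1,1}$ hypersurfaces. Projecting a plan onto the planar coordinates increases neither the cost nor the divergences. Conversely, a planar plan $\pi$ lifts to $\pi\otimes(\mathrm{Id},\mathrm{Id})_\#\gamma$ with the same objective. So every UOT minimizer projects to a planar minimizer, and a convergent family would project to a convergent planar family.
\end{proof}

\end{document}
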